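# A SQUARE ROOT LAW FOR ADAPTIVE LINEAR APPROXIMATIONS OF THE COPOSITIVE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many vertices a simplicial partition needs before the associated inner approximation of Bundfuss and Dür gives a good bound for a standard quadratic problem. For every symmetric $n\times n$ matrix and every fixed $\varepsilon\in(0,\frac12]$, some partition with $2^{\sqrt n\,(\log n)^{O(1)}}$ vertices reduces the error of the initial bound to an $\varepsilon$-fraction. In the worst case, the exponent is optimal up to the logarithmic factor. For the stability number $\alpha$ of any noncomplete graph, the same holds with $\sqrt\alpha$ in place of $\sqrt n$. By contrast, $2^{\Omega(n)}$ vertices are needed in the worst case if the partition is independent of the instance, or if it is generated by bisections. As in the original definition, our partitions need not be face-to-face. The upper bound is an existence result and does not give an efficient algorithm.

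**Key words.** copositive cone, simplicial partition, standard quadratic optimization, stability number, probabilistic method

**AMS subject classifications.** 90C20, 90C05, 52B11, 05C69, 05D40

## 1. Introduction.

This paper deals with the size of the polyhedral approximations of the copositive cone $\mathcal C$ introduced by Bundfuss and Dür [7]. A *simplicial partition* $\mathcal P$ of the standard simplex $\Delta^S\subset\mathbb R^n$ is a finite family of $(n-1)$-dimensional simplices with union $\Delta^S$ and disjoint relative interiors [7, Definition 2.2]. Its vertex set is denoted by $V_{\mathcal P}$. Call two vertices *neighbors* if they are vertices of a common simplex; they may be equal. The cone

$$\mathcal I_{\mathcal P}:=\{A\in\mathcal S: u^TAv\ge0\text{ for all neighbors }u,v\}$$

is contained in $\mathcal C$. It is described by at most $|V_{\mathcal P}|^2$ inequalities, however many simplices there are.

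For the standard quadratic problem $\mu(Q):=\min_{x\in\Delta^S}x^TQx$, this cone yields the lower bound

$$\ell_{\mathcal P}(Q):=\max\{\lambda:Q-\lambda E\in\mathcal I_{\mathcal P}\}=\min\{u^TQv: u,v\text{ neighbors}\}.$$

The trivial partition gives $\ell_0(Q):=\min_{i,j}Q_{ij}$. The central idea of [7] is to adapt $\mathcal P$ to the instance. We ask how much this can gain at best: *if the partition is fitted to $Q$ as well as possible, how many vertices are needed to achieve*

$$\mu(Q)-\ell_{\mathcal P}(Q)\le\varepsilon\,\bigl(\mu(Q)-\ell_0(Q)\bigr)\,? \tag{1.1}$$

The answer is that adaptivity takes the square root of the exponent. For fixed $\varepsilon\in(0,\frac12]$ we prove the following.

- Every symmetric $Q$ admits a partition which fulfills (1.1) and has $2^{\sqrt n\,(\log n)^{O(1)}}$ vertices (Theorem 6.1).
- For $Q=I$, every such partition has $2^{\Omega(\sqrt n)}$ vertices (Theorem 2.2(a)).
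- A single partition which fulfills (1.1) for all $Q$ has $2^{\Omega(n)}$ vertices (Theorem 2.2(b)).
- No bisection rule realizes the gain: for $Q=I$, bisection needs at least $2^n-1$ vertices (Theorem 2.3).

The first statement is the main result. Its partitions are in general not face-to-face, and the power of the logarithm is large.

The leading example is $Q_G:=I+A_G$, where $A_G$ is the adjacency matrix of a noncomplete graph $G$ with stability number $\alpha$. Here $\ell_0=0$ and $\mu=1/\alpha$ by [11], so (1.1) asks for $\alpha$ up to a factor $1-\varepsilon$. For each such graph, the optimal exponent is $\sqrt\alpha$ up to a factor $(\log n)^{O(1)}$ (Corollary 6.2).

**1.1. Notation.** We assume $n\ge2$. The set of symmetric $n\times n$ matrices is $\mathcal S$, the all-ones vector is $\mathbf 1$, and $E=\mathbf 1\mathbf 1^T$. Inequalities, minima, rounding, and the positive part $x_+$ are taken entrywise. We put $x(J):=\sum_{i\in J}x_i$.

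A *$t$-sample from* $x\in\Delta^S$ is a random vector $\frac1t(e_{i_1}+\dots+e_{i_t})$, where the *draws* $i_1,\dots,i_t$ are independent with distribution $x$. It lies in the grid $\Gamma_t:=\Delta^S\cap\frac1t\mathbb Z^n$, and $|\Gamma_t|\le n^t$.

We use three standard forms of the Chernoff–Hoeffding bounds. Let $Z$ be a sum of $q$ independent random variables with values in $[0,1]$, and let $0<\gamma\le1$.

- **(C1)** Each of the events $Z>\mathbb EZ+\gamma q$ and $Z<\mathbb EZ-\gamma q$ has probability at most $e^{-2q\gamma^2}$.
- **(C2)** If $z\ge6\,\mathbb EZ$, then $\Pr[Z\ge z]\le2^{-z}$.
- **(C3)** Let $D>0$ and $\theta\le D$. If $\mathbb EZ\ge\theta$, then $\Pr[Z<\theta-\gamma D]\le e^{-\gamma^2D/3}$. If $\mathbb EZ\le\theta$, then $\Pr[Z>\theta+\gamma D]\le e^{-\gamma^2D/3}$.

**1.2. Relations to previous work.** The accuracy of uniform approximations is well understood. Bomze and de Klerk [6] showed that the polyhedral cone $\mathcal C^r$, which has $\binom{n+r+1}{r+2}$ inequalities, gives an error of at most $1/(r+1)$ times the range of the objective; see also Yıldırım [16]. This is an additive guarantee. For $Q_G$, the bound does not become positive before $r=\alpha-1$ [12], so (1.1) costs a number of inequalities exponential in $\alpha$.

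On the semidefinite side, Baek and Vargas [5] recently proved that level $\alpha-1$ of the hierarchy of [12] is exact for every graph. Vargas, Vera, and Dickinson [15] adapt the multiplier to the instance, and prove exactness by level $(n/\alpha+1)^\alpha$. These relaxations are explicit and reach the exact value, but their general size guarantees are again at least exponential in $\alpha$. Partitions are combined with stronger tests on each piece in [14, 3]. We know of no earlier subexponential bound for (1.1) which is valid for all matrices, or for all graphs.

The closest geometric result comes from another field. To triangulate projective space, Adiprasito, Avvakumov, and Karasev [2] built a polytope with $e^{O(\sqrt n\log n)}$ vertices in which two nonnegative vertices with disjoint supports never share a facet. This is akin to the condition $\ell_{\mathcal P}(I)>0$, and it suggested the exponent $\sqrt n$. Their construction uses a fixed block structure of the coordinates, whereas ours is random and applies to every $Q$. Frankl, Pach, and Pálvölgyi [10] proved a lower bound $2^{\Omega(\sqrt n)}$ for the set systems of [2]. The averaging step in our Lemma 2.1 parallels theirs.

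Several of our tools are borrowed. Pulling is a classical way to subdivide polytopes [8]. Sparse approximation by sampling goes back at least to [4]. The birthday effect is used for bilinear problems in [1]. Lemma 4.2 follows the idea of bounding a sampled linear program through its few dual multipliers [9]. The passage from a random strategy to a deterministic one is taken from Spencer [13].

**1.3. Outline of the paper.** Section 2 contains the lower bounds. In section 3 we reduce the construction of a partition to a game. A strategy for this game is stated in section 4 and analyzed in section 5. The main theorem is derived in section 6.

## 2. Lower bounds on the number of vertices.

If neighbors overlap substantially, then every large face of $\Delta^S$ contains a vertex with large support. This forces many vertices.

**LEMMA 2.1.** *Let $J\subseteq\{1,\dots,n\}$. Assume that $\sum_i\sqrt{u_iv_i}\ge\tau$ for all neighbors $u,v$ supported in $J$. Then $\log_2|V_{\mathcal P}|\ge\tau\lfloor|J|/2\rfloor$.*

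*Proof.* We may assume $h:=\lfloor|J|/2\rfloor\ge1$. Let $X\subseteq J$ with $|X|=h$. Write $\frac1h\sum_{i\in X}e_i=\sum_v\lambda_vv$ as a convex combination, with positive weights, of vertices of one simplex. These vertices are supported in $X$. The Cauchy–Schwarz inequality gives

$$\tau\le\sum_{i\in X}\Bigl(\sum_v\lambda_v\sqrt{v_i}\Bigr)^2\le\sum_{i\in X}\Bigl(\sum_{v:\,v_i>0}\lambda_v\Bigr)\frac1h=\frac1h\sum_v\lambda_v|\operatorname{supp}v|.$$

So every such $X$ contains a vertex support of size at least $\tau h$. A fixed set of at least that size lies in a uniformly random $X$ with probability at most $2^{-\tau h}$. Hence $|V_{\mathcal P}|\,2^{-\tau h}\ge1$. □

**THEOREM 2.2.** *Let $K\ge1$, and let $\mathcal P$ be a simplicial partition.*

(a) *If $G$ has stability number $\alpha$ and $\ell_{\mathcal P}(Q_G)\ge1/(K\alpha)$, then $\log_2|V_{\mathcal P}|\ge\lfloor\alpha/2\rfloor/\sqrt{K\alpha}$.*

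(b) *If $\ell_{\mathcal P}(Q_G)\ge1/(K\alpha(G))$ for all graphs $G$ on $n$ nodes, then $\log_2|V_{\mathcal P}|\ge\lfloor n/2\rfloor/(2K)$.*

*Proof.* (a) Let $J$ be a maximum stable set. Neighbors supported in $J$ fulfill $\sum_i\sqrt{u_iv_i}\ge\sqrt{u^Tv}=\sqrt{u^TQ_Gv}$. Now apply Lemma 2.1.

(b) Given neighbors $u,v$, let $G$ consist of two disjoint cliques, on $U:=\{i:u_i>v_i\}$ and on its complement $\bar U$. Since $\alpha(G)\le2$,

$$\frac1{2K}\le u^TQ_Gv\le v(U)+u(\bar U)=\sum_i\min\{u_i,v_i\}\le\sum_i\sqrt{u_iv_i}.$$

Apply Lemma 2.1 with $J=\{1,\dots,n\}$. □

The *radial subdivision* of a simplex at a point $z$ forms one new simplex for each vertex at which $z$ has a positive barycentric coordinate, by exchanging that vertex for $z$. Bisection is a special case.

**THEOREM 2.3.** *Let $\mathcal P$ arise from $\{\Delta^S\}$ by radial subdivisions at arbitrary points. If $\ell_{\mathcal P}(Q_G)>0$, then every nonempty stable set of $G$ is the support of a vertex. In particular, $|V_{\mathcal P}|\ge2^{\alpha(G)}-1$.*

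*Proof.* Fix a nonempty stable set $J$. We claim that at all times some simplex has vertices $v_1,\dots,v_q$ whose supports partition $J$. Initially we take unit vectors.

Suppose that this simplex is subdivided at $z$. If $z$ has a positive coordinate at some other vertex, then one of the new simplices retains $v_1,\dots,v_q$. Otherwise $z$ is a positive combination of some of the $v_i$. Then $z$ and the remaining $v_i$ are vertices of a new simplex, and their supports partition $J$. This proves the claim.

In the final partition, $q\ge2$ would give $v_1^TQ_Gv_2=0$. Hence $q=1$. □

*Example* 2.4. For the clique problem, Theorem 2.3 requires one bisection for each clique with at least two nodes before any finite upper bound appears. The graph Johnson 8-2-4 has $210+420+105=735$ such cliques, and Hamming 6-4 has $704+960+240=1904$. The iteration counts reported in [7] are 946 and 2385, so no other bisection rule could have saved more than a quarter of them.

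## 3. Partitions from cutting and pulling.

We describe partitions through a game between two players, Builder and Chooser. A *position* is a nonempty polytope $F$, and initially $F=\Delta^S$. Builder has two kinds of moves.

- **Cut.** Builder proposes a linear inequality. If it is valid on $F$, it is *accepted*. If not, but the reverse weak inequality is valid on $F$, it is *rejected*. In the remaining case Chooser accepts or rejects it. The inequality (if accepted) or its reverse (if rejected) is *recorded*, and $F$ is intersected with the recorded halfspace.
- **Pull.** Builder names a point $v\in F$. If $F=\{v\}$, the play ends. Otherwise Chooser replaces $F$ by a facet of $F$ which does not contain $v$.

By induction, $F$ is always a face of the polytope defined in $\Delta^S$ by the recorded inequalities.

Fix $Q$, a set $W\subseteq\Delta^S$, a number $\lambda$, and an integer $N$. Builder *wins* if the play ends within $N$ moves and every pull fulfills

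$$v\in W\qquad\text{and}\qquad v^TQx\ge\lambda\ \text{ for all }x\in F, \tag{3.1}$$

where $F$ is the position in which $v$ is named.

**LEMMA 3.1.** *Assume that Builder has a randomized strategy which wins with positive probability against each deterministic strategy of Chooser. Then there is a simplicial partition with $V_{\mathcal P}\subseteq W$ and $\ell_{\mathcal P}(Q)\ge\lambda$.*

*Proof.* The game has perfect information and is decided after $N$ moves. By backward induction, one player has a deterministic winning strategy, and by assumption this player is Builder. Fix such a strategy. Its tree of plays is finite, since Chooser has finitely many options at each move.

We claim that at each node of this tree, the convex hulls of the points pulled in the possible continuations form a simplicial partition of the position $F$. This is clear at a final pull. A cut either leaves $F$ unchanged or divides it into two polytopes of the same dimension with disjoint relative interiors. For a pull, the pyramids with apex $v$ over the facets not containing $v$ cover $F$ and have disjoint relative interiors. The claim follows by backward induction.

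At the root we obtain a partition of $\Delta^S$. Positions decrease along a play, so (3.1) gives $v^TQv'\ge\lambda$ whenever $v'=v$ or $v'$ is pulled after $v$. □

## 4. An adaptive partitioning strategy.

In sections 4 and 5 we assume

$$Q\in\mathcal S,\qquad0\le Q\le E,\qquad\mu:=\mu(Q)>0,\qquad0<\varepsilon\le\tfrac12 .$$

The idea is as follows. For two independent $t$-samples $\xi,\xi'$ from a point $w$, the number $\xi^TQ\xi'$ averages $t^2$ entries of $Q$ and has mean at least $\mu$. After a regularization of $Q$, it is concentrated once $t^2\mu$ is large. We therefore try to pull points which resemble samples of size about $\mu^{-1/2}$.

The difficulty is that each of the $n$ pulls needs cuts to secure (3.1), and Chooser may force all later points to lie on these cuts. We arrange that only about $\mu^{-1/2}$ cuts can be active at any one point.

Let $C_0$ be a sufficiently large absolute constant, and put

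$$\Lambda:=\lceil C_0\varepsilon^{-1}\ln(2n/\mu)\rceil,\qquad s:=\lceil\mu^{-1/2}\rceil,$$

$$\gamma:=\Lambda^{-3},\quad\delta:=\Lambda^{-10},\quad\eta:=2^{-\Lambda},\quad r:=\Lambda^8,\quad m:=\Lambda^{41}s,\quad t:=\Lambda^{63}s,\quad T:=2^\Lambda .$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $C_0$. We use without comment that $\Lambda$ is large and that $\Lambda^{100}n/\mu\le2^\Lambda$. In particular, $n\eta\le\Lambda^{-100}\mu$.

**4.1. Decomposing the matrix.** We first replace $Q$ by a smaller matrix whose rows have small averages with respect to a given point.

**LEMMA 4.1.** *For every $w\in\Delta^S$ there is $\rho\in[0,1]^n\cap\eta\mathbb Z^n$ with the following property. If $R_{ij}$ is $\rho_i\rho_jQ_{ij}$ rounded down to a multiple of $2\eta$, then*

$$0\le R\le Q,\qquad Rw\le\Lambda\mu\mathbf 1,\qquad w^TRw\ge(1-3/\Lambda)\mu .$$

*Proof.* Put $\rho_i=0$ if $w_i=0$. Choose the other $\rho_i\in(0,1]$ so as to maximize

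$$\sum_{i:\,w_i>0}w_i\ln\rho_i-\frac1{2\Lambda\mu}\sum_{i,j}w_iw_j\rho_i\rho_jQ_{ij}.$$

Let $R'_{ij}:=\rho_i\rho_jQ_{ij}$. The first order conditions say that $(R'w)_i\le\Lambda\mu$, with equality if $w_i>0$ and $\rho_i<1$.

Let $U:=\{i:\rho_i=1\}$. If $w(U)\le1-1/\Lambda$, these equalities give $w^TR'w\ge\mu$. Otherwise

$$w^TR'w\ge\sum_{i,j\in U}w_iw_jQ_{ij}\ge w(U)^2\mu\ge(1-2/\Lambda)\mu .$$

Now round $\rho$ down to multiples of $\eta$ and form $R$. Then $R'-4\eta E\le R\le R'$, and the assertion follows. □

Binary expansion gives $R=\sum_{l=0}^{\Lambda-1}2^{-l}H_l$ with symmetric 0/1 matrices $H_l$, which we call *layers*. For fixed $Q$ and $\Lambda$, the entry $(H_l)_{ij}$ is determined by $l,i,j,\rho_i,\rho_j$. To the layer $H=H_l$ we attach the numbers

$$d:=2^l\Lambda\mu,\qquad\sigma:=\lceil1/(td)\rceil,\qquad\kappa:=\Lambda^2\sigma d,\qquad k:=\Lambda^{10}\sigma,\qquad p:=rk,$$

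and we let $\beta$ be $w^THw$ rounded down to a multiple of $\eta$. The index $l$ is usually suppressed. Note that

$$Hw\le d\mathbf 1,\qquad0\le\beta\le d,\qquad1\le\sigma\le s,\qquad\sigma td\ge1 .$$

**4.2. Fitting samples into a polytope.** A sample from a point of $F$ need not lie in $F$. However, it is close to $F$ if few inequalities are active at each point.

**LEMMA 4.2.** *Let $F$ be a face of the polytope defined in $\Delta^S$ by a finite list $\mathcal L$ of linear inequalities. Assume that at most $m$ members of $\mathcal L$ are active at any point of $F$. If $\xi$ is a $t$-sample from $x\in F$, then*

$$\mathbb E\min_{z\in F}\|(\xi-z)_+\|_1\le\sqrt{\frac{(m+1)\ln\bigl((n+1)(|\mathcal L|+1)\bigr)}{2t}} .$$

*Proof.* Delete the coordinates which vanish on $F$, and write the members of $\mathcal L$ in the form $h^Tz\ge0$. Then $F$ is described by $z\ge0$, $\mathbf 1^Tz=1$, and these inequalities, some of which are turned into equations.

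Fix $\xi$. By the minimax theorem there is $0\le y\le\mathbf 1$ with

$$\min_{z\in F}\|(\xi-z)_+\|_1=y^T\xi-\zeta,\qquad\zeta:=\max_{z\in F}y^Tz .$$

Linear programming duality gives a vector $f=\zeta\mathbf 1-\sum_h\pi_hh$ with $f\ge y$ and $f^Tz\le\zeta$ on $F$. By complementary slackness, at most $m$ multipliers $\pi_h$ are nonzero. For $y':=\min\{f,\mathbf 1\}$ we have $y\le y'\le f$, whence

$$y^T\xi-\zeta\le y'^T(\xi-x)=\int_0^1(\xi-x)(\{i:f_i>\theta\})\,d\theta .$$

Each set in the integral is the positivity set of a vector in the span of $\mathbf 1$ and at most $m$ members of $\mathcal L$. For a fixed span, these sets have VC dimension at most $m+1$, so there are at most $(n+1)^{m+1}$ of them by the Sauer–Shelah lemma. Hence all the sets belong to one family, independent of $\xi$, of size $M\le((n+1)(|\mathcal L|+1))^{m+1}$.

For each set $X$, the quantity $(\xi-x)(X)$ is a centered mean of $t$ independent 0/1 variables. By Hoeffding's lemma, the expected maximum of $M$ such quantities is at most $\sqrt{\ln M/(2t)}$. □

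Fix $w\in\Delta^S$. A *fitting map* for $F$ assigns to each possible $t$-sample $\xi$ from $w$ a vector $a(\xi)$ such that

$$0\le a(\xi)\le\xi\qquad\text{and}\qquad a(\xi)\le z\ \text{ for some }z\in F.$$

Its *deficit* is the vector $b:=\mathbb E(\xi-a(\xi))$, which fulfills $0\le b\le w$. The set $\mathcal D(F)$ of all deficits is nonempty, compact, and convex, and it shrinks when $F$ shrinks. Scaling down the coordinates of $a$ shows that

$$b\in\mathcal D(F),\quad b\le b'\le w\quad\Longrightarrow\quad b'\in\mathcal D(F). \tag{4.1}$$

Projections onto $\mathcal D(F)$ are taken in the norm given by $\|b\|_w^2:=\sum_{i:\,w_i>0}b_i^2/w_i$. For $0\le b\le w$ we have

$$\|b\|_1^2\le\|b\|_w^2\le\|b\|_1 . \tag{4.2}$$

The projection $b'$ of such a vector $b$ fulfills $b'\ge b$. Indeed, $\max\{b,b'\}$ lies in $\mathcal D(F)$ by (4.1) and is at least as close to $b$.

**4.3. Strategy framework.** Builder follows Strategy 1 until the play ends. One pass through Steps 1–7 is a *phase*, and one pass through Steps 4–6 is a *trial*. All samples are fresh, independent $t$-samples from the current $w$, and $F$ always denotes the current position.

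---

**Strategy 1.** Randomized strategy for Builder.

1. Let $w$ maximize the entropy $-\sum_ix_i\ln x_i$ over $F$. Form $R$ and its layers, and set $b:=0$.
2. For each layer, draw $p$ samples $\xi$, and for each of them propose the *opening cut*
$$\xi^THx\ge\beta-2\gamma d .$$
3. **While** $F$ contains a point $x$ with $\|x-w\|_1\le\delta$, do Steps 4–6.
4. Replace $b$ by its projection onto $\mathcal D(F)$, and choose a fitting map $a$ with deficit $b$. Let $c$ be $Rb$ rounded up to multiples of $\eta$.
5. Draw samples $\xi_1,\dots,\xi_r$. Let $\bar a$ be $\frac1r\sum_ja(\xi_j)$ rounded down to multiples of $\eta$. Choose a vertex $v$ of $\{x\in F:x\ge\bar a\}$.
6. Consider the *guard* and the *trial cuts*
$$c^Tx\le\gamma\Lambda\mu,\qquad\qquad\bar a^THx\ge\beta-11\gamma d\quad\text{(one for each layer)}.$$
If $v$ violates one of them, the trial is *void* and no move is made. Otherwise propose them in turn, guard first, stopping at the first rejection. If all are accepted, pull $v$.
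7. Go to Step 1.

---

The polytope in Step 5 is nonempty because $F$ is convex. The pull is legal because $v$ fulfills all inequalities accepted in Step 6.

The trial cuts secure (3.1). The opening cuts and the guards serve to keep most trial cuts inactive.

**LEMMA 4.3.** *There are at most $\Lambda^{21}$ phases. At every pull, $v^TQx\ge(1-\varepsilon)\mu$ for all $x\in F$.*

*Proof.* Entropy is 1-strongly concave on $\Delta^S$ with respect to $\|\cdot\|_1$ (Pinsker's inequality). Hence its maximum over $F$ drops by at least $\delta^2/2$ in each completed phase. The number of phases is therefore at most $1+2\delta^{-2}\ln n\le\Lambda^{21}$.

At a pull, every $x\in F$ fulfills the trial cuts. Since $v\ge\bar a\ge0$ and $Q\ge R\ge0$,

$$v^TQx\ge\sum_l2^{-l}\bar a^TH_lx\ge w^TRw-2\eta-11\gamma\Lambda^2\mu\ge(1-15/\Lambda)\mu\ge(1-\varepsilon)\mu .\qquad\square$$

## 5. Analysis of the strategy.

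Fix a deterministic strategy of Chooser.

**5.1. Exceptional events.** Builder resigns as soon as one of the following events occurs within a phase. Events (E1)–(E5) refer to an arbitrary layer of that phase, and expectations are taken over a fresh sample $\xi$.

- **(E1)** Some sample $\xi$ violates $H\xi\le\kappa\mathbf 1$ or $\xi^THw\ge\beta-\gamma d$.
- **(E2)** The opening samples $\xi_1,\dots,\xi_p$ of the layer violate $\sum_jH\xi_j\le6pd\,\mathbf 1$.
- **(E3)** For these samples and some $y\in\Gamma_k$,
$$\frac1p\sum_j\min\{\xi_j^THy,\beta\}>\mathbb E\min\{\xi^THy,\beta\}+\gamma d .$$
- **(E4)** For some $y\in\Gamma_k$, more than $k$ trials fulfill
$$\bar a^THy<\mathbb E\min\{a(\xi)^THy,\beta\}-2\gamma d . \tag{5.1}$$
- **(E5)** We have $\sigma\ge2$, and for some index set $J$ with $|J|\le2rt$, some collection of at most $2p$ samples has more than $\Lambda^{27}t$ draws in
$$N_H(J):=\{j:H_{ij}=1\text{ for some }i\in J\}.$$
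- **(E6)** There are $\Lambda^2$ consecutive void trials.

Builder also resigns rather than begin more than $T$ trials in one phase. With Lemma 4.3, this bounds the total number of samples and of moves by a fixed $N=e^{O(\Lambda)}$.

**LEMMA 5.1.** *The probability that one of* (E1)–(E5) *ever occurs is $e^{-\Omega(\Lambda^2)}$.*

*Proof.* Factors $e^{O(\Lambda)}$ in a union bound are harmless. We may therefore fix a phase and a layer, and condition on the history before the phase.

For (E1), apply (C2) to each coordinate of $tH\xi$, noting that $t\kappa\ge\max\{\Lambda^2,6td\}$. Apply (C1) to $\xi^THw$, which is a mean of $t$ independent variables in $[0,d]$.

For (E2), apply (C2) and use $ptd\ge\Lambda^{18}$.

For (E3), bound (C1) gives the probability at most $n^ke^{-2p\gamma^2}=(ne^{-2\Lambda^2})^k$.

For (E4), fix $y$. Rounding in Step 5 lowers $\bar a^THy$ by at most $n\eta\le\gamma d$. So by (C1), each trial fulfills (5.1) with probability at most $e^{-2r\gamma^2}=e^{-2\Lambda^2}$, conditionally on everything before its Step 5. Hence (E4) has probability at most $n^k(Te^{-2\Lambda^2})^{k+1}$.

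For (E5), think of all potential samples of the phase as drawn in advance. We have $w(N_H(J))\le|J|d$, and $\sigma\ge2$ implies $\sigma td\le2$. For a fixed set $J$ and a fixed collection, the expected number of draws in $N_H(J)$ is thus at most

$$2pt\cdot2rt\cdot d=4\Lambda^{26}(\sigma td)\,t\le8\Lambda^{26}t .$$

By (C2), the threshold is exceeded with probability at most $2^{-\Lambda^{27}t}$. There are only $e^{O(\Lambda(rt+p))}=e^{O(\Lambda^9t)}$ choices of $J$ and the collection. □

**5.2. Active inequalities.** The next lemma is the key step. It also applies to phases which have already ended.

**LEMMA 5.2.** *Assume that Builder has not resigned, and let $x$ lie in the current position. For each phase and layer, at most $k$ of the trial cuts proposed so far fulfill*

$$\bar a^THx\le\beta-11\gamma d . \tag{5.2}$$

*Proof.* We may assume that the phase contains a trial. Then, after its opening cuts, the position contained a point $x'$ with $\|x'-w\|_1\le\delta$. If the opening cut of $\xi_j$ was rejected, then $\xi_j^THx'\le\beta-2\gamma d$. As (E1) has not occurred, this implies $\xi_j^TH(w-x')_+\ge\gamma d$. As (E2) has not occurred, these quantities sum to at most $6pd\delta$. So at most $6p\delta/\gamma\le\gamma p$ opening cuts of the layer were rejected.

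Call a trial *critical* if its cut for this layer was proposed and fulfills (5.2). The guard of such a trial was accepted, so $b^THx\le2^lb^TRx\le\gamma d$. Thus $x$ fulfills

- $\xi_j^THx\ge\beta-2\gamma d$ for at least $(1-\gamma)p$ opening samples,
- $b^THx\le\gamma d$ and (5.2) for every critical trial.

These are at most $p+2T$ inequalities. Their right-hand sides are at most $d$. Their coefficients lie in $[0,\kappa]$, because (E1) has not occurred and $b\le w$.

Let $y$ be a $k$-sample from $x$. By (C3) with $D=kd/\kappa=\Lambda^8$, each of the inequalities is violated at $y$ by more than $\gamma d$ with probability at most $e^{-\Lambda^2/3}$. So we can fix $y\in\Gamma_k$ which violates none of them by more than $\gamma d$.

For this $y$ we have $\frac1p\sum_j\min\{\xi_j^THy,\beta\}\ge\beta-4\gamma d$. As (E3) has not occurred, $\mathbb E\min\{\xi^THy,\beta\}\ge\beta-5\gamma d$. In a critical trial we therefore get

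$$\mathbb E\min\{a(\xi)^THy,\beta\}\ge\mathbb E\min\{\xi^THy,\beta\}-b^THy\ge\beta-7\gamma d,$$

whereas $\bar a^THy\le\beta-10\gamma d$. So every critical trial fulfills (5.1) with the same $y$. As (E4) has not occurred, there are at most $k$ of them. □

Within a phase $b$ only increases, and hence so does $c$. The last accepted guard of a phase therefore implies all earlier accepted guards of that phase on $\Delta^S$. Let $\mathcal L$ be the list of recorded inequalities with these redundant guards removed. Then $F$ is still a face of the polytope defined by $\mathcal L$.

**LEMMA 5.3.** *In every trial which Builder begins, the following hold.*

(a) *At the start of the trial, at most $m$ members of $\mathcal L$ are active at any point of $F$.*

(b) *After Step 4, $\|b\|_1\le3\Lambda^{-5}$.*

(c) *If the guard is rejected, the phase ends.*

*Proof.* We use induction over the trials of the play.

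(a) By (c) for earlier trials, each phase contributes at most two guards to $\mathcal L$. By Lemma 5.2, each of its layers contributes at most $p+k\le2\Lambda^{18}s$ active cuts. The total is at most $\Lambda^{21}(2+2\Lambda^{19}s)\le m$.

(b) Take $x\in F$ with $\|x-w\|_1\le\delta$. By (a), Lemma 4.2 applies to a $t$-sample $\xi'$ from $x$, and its bound is $O(\sqrt{m\Lambda/t})\le\delta$. A sample $\xi$ from $w$ can be coupled with $\xi'$, draw by draw, so that $\mathbb E\|(\xi-\xi')_+\|_1\le\delta$. Hence

$$\mathbb E\min_{z\in F}\|(\xi-z)_+\|_1\le2\delta .$$

Mapping $\xi$ to $\min\{\xi,z\}$, with $z$ a minimizer, gives a fitting map whose deficit $b^*$ has $\|b^*\|_1\le2\delta$.

The point $b^*$ belongs to every set onto which we have projected in this phase. A projection onto a convex set does not increase the distance to a point of that set, and we started from $b=0$. So $\|b-b^*\|_w\le\|b^*\|_w$, and (4.2) yields

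$$\|b\|_1\le\|b\|_w\le2\|b^*\|_w\le2\sqrt{2\delta}\le3\Lambda^{-5}.$$

(c) We have $Rb\le Rw\le\Lambda\mu\mathbf 1$. Every $x\in\Delta^S$ with $\|x-w\|_1\le\delta$ therefore fulfills

$$c^Tx\le b^TRw+b^TR(x-w)_++\eta\le\Lambda\mu(\|b\|_1+\delta)+\eta<\gamma\Lambda\mu .$$

No such point survives a rejection of the guard. □

**5.3. Termination.** We now use the birthday effect.

**LEMMA 5.4.** *Conditionally on the history before its Step 5, each trial is void with probability at most $\frac12$.*

*Proof.* Consider the guard first. We have $c\le2\Lambda\mu\mathbf 1$ and $\mathbb E\bar a\le w$. Moreover, $\mathbb E\|v-\bar a\|_1=1-\mathbb E\|\bar a\|_1\le\|b\|_1+n\eta$. With Lemma 5.3(b) we obtain

$$\mathbb E\,c^Tv\le c^Tw+2\Lambda\mu(\|b\|_1+n\eta)=O(\Lambda^{-4}\mu).$$

By Markov's inequality, $v$ violates the guard with probability $O(\Lambda^{-2})$.

Next fix a layer and indices $j\ne j'$. The number $\xi_j^TH\xi_{j'}$ is the mean of $t^2$ indicator variables, each with expectation $w^THw\in[\beta,d]$. Two of them are independent unless they share a draw. If they share exactly one draw, their covariance is at most $\sum_iw_i(Hw)_i^2\le d^2$. Since $t\ge\Lambda^{63}$ and $t^2d\ge\Lambda^{126}$,

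$$\operatorname{Var}(\xi_j^TH\xi_{j'})\le\frac d{t^2}+\frac{2d^2}t\le3\Lambda^{-63}d^2 .$$

With $a_j:=a(\xi_j)$ we have

$$a_j^THa_{j'}\ge\xi_j^TH\xi_{j'}-(\xi_j-a_j)^TH\xi_{j'}-\xi_j^TH(\xi_{j'}-a_{j'}).$$

Both subtracted terms are nonnegative and have expectation $b^THw\le d\|b\|_1$. Hence $\mathbb E(\beta-a_j^THa_{j'})_+=O(\Lambda^{-5}d)$.

Now average over all pairs $(j,j')$. The pairs with $j=j'$ contribute at most $d/r$, and rounding contributes at most $2n\eta$. Since $v\ge\bar a$,

$$\mathbb E(\beta-\bar a^THv)_+\le\mathbb E(\beta-\bar a^TH\bar a)_+=O(\Lambda^{-5}d).$$

So $v$ violates the trial cut of this layer with probability $O(\Lambda^{-2})$. Summing over the guard and the $\Lambda$ layers gives $O(1/\Lambda)\le\frac12$. □

**LEMMA 5.5.** *With probability $1-e^{-\Omega(\Lambda^2)}$, the play ends within $N$ moves and Builder does not resign.*

*Proof.* By Lemma 5.4, event (E6) has probability at most $\Lambda^{21}T2^{-\Lambda^2}$. In view of Lemma 5.1, we may assume that none of (E1)–(E6) occurs.

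A trial which is not void ends with a pull, a rejected guard, or a rejected trial cut. In one phase there are at most $n$ pulls and, by Lemma 5.3(c), at most one rejected guard. A rejected trial cut fulfills (5.2) on all later positions, so by Lemma 5.2 there are at most $k$ of them for each layer.

Consequently a phase has at most $\Lambda^2(n+2+\Lambda^{11}s)<T$ trials, and Builder does not resign. Since the number of phases is bounded, the play ends. □

**5.4. Counting the vertices.** Small support alone does not bound the number of pulled points, since their coordinates depend on earlier cuts. We show that the relevant part of these cuts has a short description.

**LEMMA 5.6.** *There is a set $W$, depending only on $Q$ and $\varepsilon$, with $\log_2|W|\le\Lambda^{114}s$, which contains every point that Builder can pull before resigning.*

*Proof.* Let $v$ be chosen in Step 5, and let $\mathcal L$ be the list at that time. Since $F$ is a face of the polytope defined by $\mathcal L$, the point $v$ is a vertex of the polytope defined by $\mathcal L$, $x\ge\bar a$, and $\mathbf 1^Tx=1$. Put $J':=\{i:v_i>\bar a_i\}$. Then $v$ is the unique solution of

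$$\mathbf 1^Tx=1,\qquad x_i=\bar a_i\quad(i\notin J'),$$

together with the equations of the members of $\mathcal L$ active at $v$. Lemma 5.3(a) gives $|J'|\le m+1$. So $J:=\operatorname{supp}v$ has at most $rt+m+1\le2rt$ elements.

It follows that $v$ is determined by $J$, $J'$, $\bar a$, and the active equations restricted to the columns in $J$. We encode these data. An index costs $O(\Lambda)$ bits, and so does a multiple of $\eta$ or of $1/t$ in $[0,1]$.

The data $J,J',\bar a$ cost $O(\Lambda rt)$ bits. For each phase, another $O(\Lambda rt)$ bits give the restrictions to $J$ of $\rho$ and of the active guards.

For each layer of the phase we record $\beta$ and the types of the active cuts, which determine their right-hand sides. An active cut has the coefficient vector $Hz$, where $z$ is an opening sample or the vector $\bar a$ of an earlier trial. There are at most $p$ cuts of the first type and, by Lemma 5.2, at most $k$ of the second. We distinguish two cases.

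- If $\sigma=1$, we list the restrictions of these vectors $Hz$ to $J$. This costs $O((p+k)\Lambda rt)=O(\Lambda^{27}t)$ bits.
- If $\sigma\ge2$, we use that the restriction of $Hz$ to $J$ depends only on the entries $z_j$ with $j\in N_H(J)$. The vectors $z$ come from at most $p+rk=2p$ distinct samples. As (E5) has not occurred, they have at most $\Lambda^{27}t$ nonzero entries in $N_H(J)$ altogether. For each such entry we record its cut, $j$, $z_j$, and $\rho_j$. This determines $H_{ij}$ for all $i\in J$, and hence the restricted equations. The cost is $O(\Lambda^{28}t)$ bits.

There are at most $\Lambda^{22}$ layers in all phases together. So $v$ is recovered from $O(\Lambda^{50}t)=O(\Lambda^{113}s)$ bits by a rule which depends only on $Q$ and $\varepsilon$. Let $W$ be the set of all points of $\Delta^S$ which can be recovered in this way. □

**THEOREM 5.7.** *Let $Q\in\mathcal S$ with $0\le Q\le E$ and $\mu=\mu(Q)>0$, and let $0<\varepsilon\le\frac12$. Then there is a simplicial partition with*

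$$\ell_{\mathcal P}(Q)\ge(1-\varepsilon)\mu\qquad\text{and}\qquad\log_2|V_{\mathcal P}|\le\lceil\mu^{-1/2}\rceil\,\lceil C_0\varepsilon^{-1}\ln(2n/\mu)\rceil^{114}.$$

*Proof.* By Lemmas 4.3, 5.5, and 5.6, Strategy 1 fulfills the assumption of Lemma 3.1 with $\lambda=(1-\varepsilon)\mu$. □

## 6. Arbitrary matrices and the stability number.

A truncation argument removes the assumptions on $Q$. If $\mu(Q)=\ell_0(Q)$, the trivial partition is already exact, so we exclude this case.

**THEOREM 6.1.** *There is an absolute constant $C$ with the following property. Let $Q\in\mathcal S$ with $\mu(Q)>\ell_0(Q)$, let $0<\varepsilon\le\frac12$, and put*

$$\nu:=\min\Bigl\{n,\ \frac{\max_iQ_{ii}-\ell_0(Q)}{\mu(Q)-\ell_0(Q)}\Bigr\}.$$

*Then some simplicial partition $\mathcal P$ fulfills* (1.1) *and*

$$\log_2|V_{\mathcal P}|\le\sqrt\nu\,(\varepsilon^{-1}\log_2n)^C .$$

*Proof.* Subtracting $\ell_0(Q)E$, we may assume $\ell_0(Q)=0$. Then $Q\ge0$ and $\mu:=\mu(Q)>0$. Put

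$$\varepsilon':=\varepsilon/3,\qquad M:=\min\{\max_iQ_{ii},\ n\mu/\varepsilon'^2\},\qquad Q':=\min\{Q,ME\}.$$

We claim that $\mu(Q')\ge(1-\varepsilon')^2\mu$. Let $x$ be a minimizer for $Q'$ with minimal support. Suppose that $Q'_{ij}=M$ for two distinct indices in this support. Then the objective is concave in the direction $e_i-e_j$, which yields a minimizer with smaller support. So on the support of $x$, the matrices $Q'$ and $Q$ differ only in the diagonal entries indexed by $B:=\{i:Q_{ii}>M\}$.

If $x(B)<\varepsilon'$, the coordinates outside $B$ contribute at least $(1-\varepsilon')^2\mu$ to $x^TQ'x$. Otherwise $B\ne\emptyset$, so $M=n\mu/\varepsilon'^2$ and $x^TQ'x\ge Mx(B)^2/n\ge\mu$. This proves the claim.

Since $M\le\nu\mu/\varepsilon'^2$, we get $\mu(Q'/M)\ge\varepsilon'^2/(2\nu)$. Apply Theorem 5.7 to $Q'/M$ and $\varepsilon'$. The resulting partition fulfills

$$\ell_{\mathcal P}(Q)\ge\ell_{\mathcal P}(Q')\ge(1-\varepsilon')^3\mu\ge(1-\varepsilon)\mu,$$

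and $\log_2|V_{\mathcal P}|=O\bigl(\sqrt\nu\,\varepsilon^{-115}\ln^{114}(n/\varepsilon)\bigr)$. As $\varepsilon^{-1}\log_2n\ge2$, this is of the stated form. □

For graphs, the upper and lower bounds match instance by instance, up to the logarithmic factor.

**COROLLARY 6.2.** *Let $G$ be a graph on $n$ nodes with stability number $\alpha\ge2$, and let $0<\varepsilon\le\frac12$. The least number $V$ of vertices of a simplicial partition with $\ell_{\mathcal P}(Q_G)\ge(1-\varepsilon)/\alpha$ fulfills*

$$\tfrac15\sqrt\alpha\le\log_2V\le\sqrt\alpha\,(\varepsilon^{-1}\log_2n)^C .$$

*Proof.* The upper bound is Theorem 6.1 with $\nu=\alpha$. The lower bound follows from Theorem 2.2(a) with $K=2$, since $\lfloor\alpha/2\rfloor\ge\alpha/3$. □

In terms of the cone $\mathcal C$, the result reads as follows. No bound on the positive entries is needed.

**COROLLARY 6.3.** *Let $A$ be copositive with $A\ge-E$, and let $0<\varepsilon\le\frac12$. Then $A+\varepsilon E\in\mathcal I_{\mathcal P}$ for some simplicial partition with $\log_2|V_{\mathcal P}|\le\sqrt n\,(\varepsilon^{-1}\log_2n)^C$.*

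*Proof.* By (1.1), $\ell_{\mathcal P}(A)\ge(1-\varepsilon)\mu(A)+\varepsilon\ell_0(A)\ge-\varepsilon$. □

## 7. Conclusions.

For fixed relative accuracy, we determined the worst-case number of vertices of an optimally adapted simplicial partition, up to a polylogarithmic factor in the exponent. That exponent is $\sqrt n$. It is at least of order $n$ both for instance-independent partitions and for partitions obtained by bisection. Thus the cones $\mathcal I_{\mathcal P}$ are much stronger than any bisection rule can reveal.

Our proof does not provide a fast way to list the inequalities of $\mathcal I_{\mathcal P}$: the strategy uses the value $\mu(Q)$, and its game tree may be far larger than the vertex set. The following questions remain.

- Does Theorem 6.1 hold for face-to-face triangulations? The game treats the two sides of a cut independently, and our proof depends on this freedom.
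- What is the true dependence on $\varepsilon$ and $\log n$? We made no attempt to optimize the exponent $C$.
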